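# Blind Separation of Invertible Convolutive Mixtures of Non-Negative Sources under Pairwise Dominance, in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex analysis of mixtures of non-negative sources (CAMNS) removes ghosts from an image by treating each shifted copy as a separate source. It needs as many observed images as copies, and its guarantee needs every copy to appear alone somewhere. We give a method that needs neither. The input is one finite record of $N$ convolutive mixtures of $N$ non-negative sources on $\mathbb Z^d$, so that $N=1$ is single-image blind deconvolution. The channel may have any signs and any phase, but it must have a stable inverse. Each source is a deterministic envelope whose samples are multiplied by independent random gains with smooth densities. The envelopes obey no statistical model. They must have few very faint samples and satisfy *pairwise dominance*: each shifted copy is absent from a fixed fraction of the support of each other copy. We prove that semidefinite and linear programs then recover all the sources with high probability, without an initial guess. The record length and running time are polynomial in the number of sources, the filter lengths, the conditioning of the channel and the inverse source density. The error is linear in the noise level, provided that level is below an inverse polynomial. The exponents depend on $d$ and on the fixed constants in the assumptions, and they are large.

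**Index Terms**

Blind deconvolution, Convolutive mixtures, Non-negative sources, Dependent sources, Smoothed analysis, Semidefinite program, Linear program

## I. INTRODUCTION

Chan, Ma, Chi and Wang [1] showed that non-negativity can replace independence in blind source separation. Under their *local dominance* assumption, each source has a sample at which all other sources vanish. The sources are then the vertices of an observable polytope, and linear programs (LPs) find them. One of their experiments removes ghosts from a picture, using four different mixtures of four shifted copies.

A ghosted picture, however, is normally observed once. Shifting the observation supplies more mixtures, but it also brings in more copies, so the copies still outnumber the mixtures. Moreover, once there are many copies of a dense signal, none of them appears alone. This paper asks whether dependent non-negative sources can still be recovered efficiently in that situation.

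One class of blind deconvolution methods relies on a statistical source model. The classical criteria [2], [3] assume independent and identically distributed (i.i.d.) samples. Kuo *et al.* [4] recover an incoherent kernel of length $K$ from an i.i.d. Bernoulli–Gaussian source of density at most about $K^{-1/2}$. Sun and Donoho [5] reach constant density in the same model, starting from a rough estimate of the kernel. The convex method of [6] assumes that the source lies in a known random subspace.

A second class relies on geometry. Non-negativity of the output of an inverse filter is used in [7], together with a known object support. Convolutive bounded component analysis [8] admits dependent sources, but its guarantees concern global optima of non-convex criteria. The polynomial-time method of Degleris and Gillis [9] assumes a convolutive form of local dominance, and its main theorem needs a sensor for every source and tap. For instantaneous mixtures, Ge and Zou [10] weaken local dominance to a pairwise condition. They also need suitably filled faces, for which their sample bound is exponential in the face dimension. Instantaneous dictionaries with partly adversarial supports are treated in [11].

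We use a quantitative, shift-invariant form of the pairwise condition of [10]. Following smoothed analysis [12], an adversary chooses the source envelopes, and the non-zero amplitudes are then perturbed by a fixed relative amount. Let $P$ bound the number of sources, the inverse source density, and the lengths and norms of the channel and its inverse. The main result, Theorem 2, is as follows.

> Assume pairwise dominance, few faint samples, and independent smooth gains, with fixed constants. Then there is a constant $C$ such that one record of $P^C$ samples, with noise and inversion error $\nu\le P^{-2C}$, yields every source in polynomial time with high probability. Up to order, scale and shift, the error is at most $P^C\nu$ at every sample away from the border.

For one source with an on/off envelope, the condition on the envelope is only that it is not almost invariant under a short shift. It may be 99% dense, non-stationary and long-range dependent. We know of no earlier polynomial-time guarantee for such sources, even with $N=1$. The result concerns tractability: the methods above are far cheaper, and several allow signed sources, which ours does not.

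The main new tool is a semidefinite program (SDP) that seeks a polynomial vector field with small values but large derivatives on the data. Such a field can be steep only in the directions of absent sources. Several ingredients are borrowed. The integration by parts is Stein's [13], and [14] uses a related device to find boundaries from moments. Rounding by a Gaussian contraction under a spectral constraint comes from [15], [16]. The last stage uses the LP and deflation ideas of [1], with a normalization as in [5] and reweighting in the spirit of [17].

Section II states the model, and Section III collects preliminary facts. Section IV derives the convex criterion. Section V turns it into a separation method and proves the main theorem.

## II. PROBLEM STATEMENT AND ASSUMPTIONS

| Notation | Meaning |
|---|---|
| $\lvert p\rvert$ | Maximum norm of $p\in\mathbb Z^d$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm, Frobenius norm |
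| $\lVert H\rVert_1$ | Sum of the absolute values of all entries of all taps of a filter |
| $\preceq$ | Semidefinite order |
| $1_Z$, $1\{\cdot\}$ | Indicator functions |

We observe

$$x[n]=\sum_p H[p]\,s[n-p]+e[n]\in\mathbb R^N,\qquad n\in\Omega=\{1,\dots,m\}^d. \tag{1}$$

Here $s[n]\in\mathbb R^N$ holds the sources, the taps $H[p]$ are $N\times N$, and the record length is $L=m^d$. The sources need not vanish outside $\Omega$.

The dimension $d$ and a number $\varepsilon\in(0,1/4]$ are fixed constants. The size parameter is an integer $P\ge N$, and $\theta\in[1/P,1]$ is a density parameter. We assume the following.

- **(A1)** *Perturbed non-negative sources.* We have $s_i[n]=u_i[n]\xi_i[n]$, where the envelopes $u_i[n]\in[0,1]$ are deterministic. The gains $\xi_i[n]$ are independent. Each has a density $f\in C^1(\mathbb R)$ that vanishes outside $[1/2,1]$ and has Fisher information $\int_{f>0}f'^2/f\le1/\varepsilon$. The densities are unknown and may differ.
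- **(A2)** *Pairwise dominance.* Each $u_i$ is non-zero on at most $\theta L$ points of $\Omega$. Whenever $|p|\le14P$ and $(i',p)\ne(i,0)$, at least $2\varepsilon\theta L$ points $n\in\Omega$ satisfy $u_i[n]=0$ and $u_{i'}[n+p]\ge\varepsilon$.
- **(A3)** *Few faint samples.* For every $i$ and $t\ge L^{-1/4}$, at most $t\theta L/\varepsilon$ points of $\Omega$ satisfy $0<u_i[n]\le t$.
- **(A4)** *Invertible channel and small noise.* The filter $H$ and some filter $G$ vanish for $|p|>P$ and satisfy $\|H\|_1,\|G\|_1\le P$. With $I$ the identity filter,
$$\|G*H-I\|_1\le\nu,\qquad \|H*G-I\|_1\le\nu,\qquad |e_i[n]|\le\nu .$$
The noise may depend on the sources.

A raised-cosine density on $[1-\sigma,1]$ has Fisher information $4\pi^2/\sigma^2$. Thus (A1) allows fluctuations of any fixed relative size, however small. Assumption (A3) holds, for example, if all non-zero envelope values are at least $\varepsilon$. In (A4), the tail of an infinite impulse response can be absorbed into $e$.

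To interpret (A2), take $N=1$ and $u\in\{0,1\}$. The pairs $(u[n],u[n+p])=(0,1)$ and $(1,0)$ occur equally often, up to boundary terms. So (A2) says that $u$ differs from each of its short shifts on a fixed fraction of its support. This is compatible with all zeros of $u$ being isolated, in which case local dominance fails for every record length.

Conditions of both kinds are needed. If the support of a copy $s'$ lies inside that of a copy $s$, then $s\pm ts'\ge0$ on the record for small $t$, and no extreme-point criterion can select $s$. If the gains are omitted, identifiability can fail outright. For typical coin-tossing sequences $b_1,b_2\in\{0,1\}$, the triples $(b_1,b_2,1-b_1)$ and $(b_1,b_2,1-b_2)$ both satisfy (A2) and (A3), and each is an invertible mixture of the other.

## III. SOME BASIC FACTS

### A. Constants and Conventions

Put $B=2/\varepsilon^2$ and $\mu_0=(56B^3)^{-8}$. Choose $\eta>0$, and then an integer $k$, so that with $\delta=k^{-1/2}$,

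$$\eta\le\frac1{8B},\qquad 9(3B^4\delta+2B^2\eta^2)^{1/3}\le\varepsilon\mu_0,\qquad 2\cdot5^{d+1}B^8\delta\le\Big(\frac{\eta}{32}\Big)^2. \tag{2}$$

Throughout, (A1)–(A4) hold and

$$P\ge C,\qquad L\ge P^C,\qquad 0<\nu\le P^{-2C}. \tag{3}$$

We write $\mathrm{poly}$ for a positive quantity at most $P^c$. We write $\mathrm{negl}$ for a scalar, vector or matrix of norm at most $P^c(\nu+1/L)^{c'}$. The constants $c,c'>0$ may change from line to line, but depend only on $d$ and $\varepsilon$. The constant $C=C(d,\varepsilon)$ is chosen last. Hence each negligible term is smaller than any inverse power of $P$ that the proofs require.

### B. Shifted Copies as Sources

Let $\Omega_0=\{7P+1,\dots,m-7P\}^d$, and define the normalized sum

$$\langle f\rangle=\frac1{\theta L}\sum_{n\in\Omega_0}f[n].$$

A *copy* is a pair $j=(i,p)$, and $\mathcal J_t$ is the set of copies with $|p|\le tP$. Write $s_j[n]=s_i[n+p]$, and similarly for $u_j$ and $\xi_j$. Let $Z_j=\{n\in\Omega_0:u_j[n]=0\}$. By (3), $|\Omega\setminus\Omega_0|\le\varepsilon\theta L$. Therefore, for distinct $j,l\in\mathcal J_7$ and $t\ge L^{-1/4}$,

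$$\langle1\rangle\le P,\quad \langle1\{u_j>0\}\rangle\le1,\quad \langle1_{Z_j}u_l^2\rangle\ge\varepsilon^3,\quad \langle1\{0<u_j\le t\}\rangle\le t/\varepsilon. \tag{4}$$

Stack a window of observations as $\mathbf x_n=(x[n+q])_{|q|\le6P}\in\mathbb R^D$, where $D=N(12P+1)^d$. Whiten it by setting

$$\Sigma=\langle\mathbf x\mathbf x^T\rangle,\qquad z_n=\Sigma^{-1/2}\mathbf x_n .$$

A vector $w\in\mathbb R^D$ represents the filter with taps $\Sigma^{-1/2}w$. Its output is $w^Tz_n$, and $\|w\|^2=\langle(w^Tz)^2\rangle$.

Let $H_i$ be the $i$th column of $H$ and $G^i$ the transposed $i$th row of $G$. For $j=(i,p)$ define

$$a_j=\Sigma^{-1/2}(H_i[q-p])_{|q|\le6P}\quad(j\in\mathcal J_7),\qquad w_j=\Sigma^{1/2}(G^i[p-q])_{|q|\le6P}\quad(j\in\mathcal J_5).$$

Thus $a_j$ is the signature of copy $j$ and $w_j$ is the filter that extracts it. For $j\in\mathcal J_5$ put $\bar a_j=a_j/\|a_j\|$.

**Lemma 1.** *Let $X=\sum_lt_l\xi_l$ be a combination of distinct gains with $\sigma=\|t\|>0$. Then $\operatorname{Var}X\ge\varepsilon\sigma^2$. For all real $b$ and $\tau>0$,*

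$$\Pr(b\le X\le b+\tau)\le\frac{\tau}{\sigma\sqrt\varepsilon}, \tag{5}$$

$$\Pr(X\le b+\tau)\le2\Pr(X\le b)+\frac{\tau^2}{\varepsilon\sigma^2}. \tag{6}$$

When applied to functions of the record, $\mathbb E$ and $\Pr$ will refer to a fresh draw of the gains, with zero noise. All filters, polynomials and matrices computed from the actual record are held fixed.

**Lemma 2.** *With probability at least $1-e^{-P}/2$, the following event $\mathcal E$ occurs. For every weight $\omega\in\{1,u_j,1_{Z_j}:j\in\mathcal J_7\}$,*

$$\langle\omega f\rangle=\mathbb E\langle\omega f\rangle+\mathrm{negl}.$$

*This holds uniformly over all functions $f$ of the patch $(s_j[n])_{j\in\mathcal J_7}$ that are half-space indicators or monomials of degree at most $8k+2$.*

From now on we work on $\mathcal E$.

**Lemma 3.** *We have $\|\Sigma^{\pm1/2}\|\le\mathrm{poly}$, and the following hold.*

*(a) $z_n=\sum_{j\in\mathcal J_7}s_j[n]a_j+O(\mathrm{poly}\cdot\nu)$.*

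*(b) For $j\in\mathcal J_5$, $w_j^Tz_n=s_j[n]+O(\mathrm{poly}\cdot\nu)$ and $|w_j^Ta_l-1\{j=l\}|\le\nu$. Also $\|w_j\|\le1+\mathrm{negl}$ and $\|a_j\|\ge1-\mathrm{negl}$.*

*(c) $I/\mathrm{poly}\preceq\sum_{j\in\mathcal J_7}a_ja_j^T\preceq(B^2/2)I$.*

*(d) $\langle1_{Z_j}zz^T\rangle\succeq\varepsilon^4\sum_{l\ne j}a_la_l^T-\mathrm{negl}\cdot I$.*

Appendices A–C prove these lemmas. The upper bound in (c) is a constant, whatever the conditioning of the channel or the correlation of the envelopes.

## IV. A CONVEX CRITERION FOR CONVOLUTIVE MIXTURES

Consider the polynomials

$$\varphi(t)=(1-t^2)^{2k},\qquad \psi(t)=\int_0^t\varphi .$$

We have $\psi(0)=0$ and $0\le\psi\le\int_0^\infty e^{-2kt^2}dt<0.7\delta$ on $[0,1]$. By (4) and Lemma 3(b), for $j\in\mathcal J_5$,

$$\langle\psi(w_j^Tz)^2\rangle^{1/2}\|w_j\|\le\delta,\qquad 0\le\varphi(w_j^Tz_n)\le1,\qquad \varphi(w_j^Tz_n)\ge1-\mathrm{negl}\ \text{ on }Z_j. \tag{7}$$

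So the vector field $\psi(w_j^Tz)w_j$ is small on the data, yet its Jacobian is nearly $w_jw_j^T$ wherever copy $j$ is absent.

Let $\mathcal P$ be the set of polynomial maps $\Phi:\mathbb R^D\to\mathbb R^D$ of degree at most $4k+1$ with coefficients bounded by $\Lambda$. We take $\Lambda=\mathrm{poly}$ large enough that $\mathcal P$ contains every field $\sum_{j\in\mathcal J_5}c_j\psi(w_j^Tz)w_j$ with $|c_j|\le B^4$. Let $J_\Phi$ be the symmetric part of the Jacobian of $\Phi$, and let

$$\|\Phi\|_*=\operatorname{tr}\big(\langle\Phi(z)\Phi(z)^T\rangle^{1/2}\big).$$

This is the nuclear norm of the matrix with columns $\Phi(z_n)/\sqrt{\theta L}$. The next lemma, proved in Appendix D, limits the slope of a small field along the copies that are present.

**Lemma 4.** *For every $\Phi\in\mathcal P$ and $\mathcal I\subseteq\mathcal J_7$,*

$$\sum_{j\in\mathcal I}\big\langle s_j^2\,a_j^TJ_\Phi(z)a_j\big\rangle\le B^2\|\Phi\|_*+\mathrm{negl}.$$

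The sources will be extracted one at a time. Suppose that those in a proper subset $F\subset\{1,\dots,N\}$ have been found. By this we mean that for each $i\in F$ we hold a filter

$$\hat w=\lambda w_j+O(\mathrm{poly}\cdot\nu),\qquad \tfrac12\le\lambda\le B, \tag{8}$$

where $j\in\mathcal J_5$ is a copy of source $i$. Let $\mathcal R_t\subseteq\mathcal J_t$ be the copies of the remaining sources. Put $r=|\mathcal R_1|=(N-|F|)(2P+1)^d$, so that $|\mathcal R_t|\le t^dr$.

The *signal* of $v\in\mathbb R^D$ is $\Sigma^{1/2}v$, extended by zero outside the window. Let $V_t$ be the space of vectors whose signals vanish for $|q|>tP$. Let $\mathcal G_t$ be the linear map on $V_t$ that applies all the filters (8) to the signal, at all positions. Define $U_t\subseteq V_t$ as the span of the eigenvectors of $\mathcal G_t^T\mathcal G_t$ with eigenvalue at most $\nu$. When $F$ is empty, $U_t=V_t$.

**Lemma 5.** *Let $t\in\{2,4\}$.*

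*(a) $\operatorname{dist}(a_l,U_t)=\mathrm{negl}$ for $l\in\mathcal R_{t-1}$.*

*(b) Every unit vector $v\in U_t$ satisfies $v=\sum_{j\in\mathcal R_{t+1}}(w_j^Tv)a_j+\mathrm{negl}$, and $w_j^Tv=\mathrm{negl}$ for $j\in\mathcal J_5\setminus\mathcal R_5$.*

The proof is in Appendix E. These nested windows deal with the excess of copies over observations.

The second unknown in the criterion is a fully symmetric tensor $Q\in U_2^{\otimes4}$, which stands for $\sum_{l\in\mathcal R_1}\bar a_l^{\otimes4}$. Let $Q^\flat$ be its $D\times D^3$ unfolding, and define

$$Q[M]=\sum_{\alpha,\beta,\gamma,\zeta} Q_{\alpha\beta\gamma\zeta}M_{\alpha\beta}M_{\gamma\zeta},\qquad Y(w)=Q(w,w,\cdot,\cdot),\qquad T_{\alpha\beta}=\sum_\gamma Q_{\alpha\beta\gamma\gamma}.$$

The criterion is

$$\begin{aligned}\min_{\Phi\in\mathcal P,\;Q}\quad&\|\Phi\|_*\\ \text{s.t.}\quad&\operatorname{tr}T=r,\qquad\|Q^\flat\|\le B^2,\qquad Q[M]\ge0\ \text{ for all }M\in\mathbb R^{D\times D},\\ &\big\langle(Mz)^TJ_\Phi(z)Mz\big\rangle\ge\operatorname{tr}(MTM^T)-Q[M]-\delta\|M\|_F^2\\ &\qquad\text{for all }M\in\mathbb R^{D\times D}\text{ with range in }U_4.\end{aligned} \tag{9}$$

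Both conditions on $M$ are linear matrix inequalities in $(\Phi,Q)$. Hence (9) is an SDP of polynomial size, built from the observations alone.

**Proposition 1.** *Problem (9) is feasible, with optimal value at most $5^dB^4\delta r$.*

Appendix F constructs the feasible point. We now show that every optimal solution contains a signature.

**Theorem 1. (Convex criterion)** *Assume (A1)–(A4), (3), (8) and $\mathcal E$. Let $(\Phi,Q)$ solve (9), and put $c_0=1/(2\cdot3^dB^2)$. Then for some $j\in\mathcal R_3$, the matrix $Y_j=Y(w_j)$ satisfies*

$$\operatorname{tr}Y_j\ge c_0,\qquad\big\|Y_j-(\operatorname{tr}Y_j)\bar a_j\bar a_j^T\big\|\le\frac\eta{16}\operatorname{tr}Y_j .$$

*Proof:* Since $a^TY(w)a=Q[aw^T]$, every $Y(w)$ is positive semidefinite, and so is $T$. Also $\operatorname{tr}Y(w)=w^TTw$. Put $\Delta_j=\operatorname{tr}Y_j-\bar a_j^TY_j\bar a_j\ge0$.

For $j\in\mathcal R_3$, apply the last constraint of (9) to $M=\tilde a_jw_j^T$, where $\tilde a_j$ is the projection of $a_j$ onto $U_4$. Lemmas 3 and 5(a) give

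$$\|a_j\|^2\Delta_j\le\langle s_j^2a_j^TJ_\Phi a_j\rangle+B^2\delta+\mathrm{negl}.$$

Sum over $j$, and use $\|a_j\|^2\ge1/2$, Lemma 4 and Proposition 1. This gives

$$\sum_{j\in\mathcal R_3}\Delta_j\le5^{d+1}B^6\delta r. \tag{10}$$

By Lemmas 5(b) and 3(c), $\sum_{j\in\mathcal R_3}(w_j^Tv)^2\ge B^{-2}$ for every unit $v\in U_2$. The range of $T$ lies in $U_2$, so $\sum_{j\in\mathcal R_3}\operatorname{tr}Y_j\ge r/B^2$. The indices with $\operatorname{tr}Y_j<c_0$ contribute at most $r/(2B^2)$ to this sum. By (10) and (2), one of the other indices has $\Delta_j\le(\eta/32)^2\operatorname{tr}Y_j$.

Write $Y_j-(\operatorname{tr}Y_j)\bar a_j\bar a_j^T$ in blocks along $\bar a_j$ and its orthogonal complement. Since $Y_j\succeq0$, the diagonal blocks have norm at most $\Delta_j$, and the off-diagonal block has norm at most $(\Delta_j\operatorname{tr}Y_j)^{1/2}$. The total is at most $2(\Delta_j\operatorname{tr}Y_j)^{1/2}\le(\eta/16)\operatorname{tr}Y_j$. ∎

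The vector $w_j$ is unknown, but a random contraction can take its place, as Appendix G shows.

**Lemma 6.** *Let $\Gamma$ be a $D\times D$ standard Gaussian matrix, and let $Y_\Gamma=\sum_{\alpha,\beta}\Gamma_{\alpha\beta}Q_{\alpha\beta\cdot\cdot}$. Let $\hat a\in U_2$ be a unit eigenvector for the largest eigenvalue of $Y_\Gamma$ on $U_2$, with a random sign. With probability at least $1/\mathrm{poly}$,*

$$\|\hat a-\bar a_j\|\le\eta\quad\text{for some }j\in\mathcal R_3. \tag{11}$$

## V. LINEAR PROGRAMMING METHOD FOR SOURCE EXTRACTION

The accuracy in (11) is only a constant. We now improve it to the noise level.

### A. Locating the Zeros

Given $\hat a$, write $f[n]=\hat a^TJ_\Phi(z_n)\hat a$ and solve the SDP

$$\max_{\Phi\in\mathcal P}\ \langle f\rangle\quad\text{s.t.}\quad\|\Phi\|_*\le B^2\delta,\quad0\preceq J_\Phi(z_n)\preceq B^2I,\quad f[n]\le1\quad(n\in\Omega_0). \tag{12}$$

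**Lemma 7.** *If (11) holds, then (12) is feasible, and at any optimum the set $Z^{(0)}=\{n:f[n]\ge1/2\}$ satisfies $\langle1_{Z^{(0)}\triangle Z_j}\rangle\le\mu_0$.*

The proof is in Appendix H.

### B. Refining the Filter

By Lemma 3, we can fix $\beta=\mathrm{poly}\cdot\nu$ such that, for all $n\in\Omega_0$, $j\in\mathcal J_5$ and $\|w\|\le3B$,

$$B\,|w_j^Tz_n-s_j[n]|\le\beta,\qquad\Big|w^Tz_n-\sum_l(w^Ta_l)s_l[n]\Big|\le\beta. \tag{13}$$

For $Z\subseteq\Omega_0$, consider the following LP over filters $w$ whose taps vanish for $|q|>4P$, with $y[n]=w^Tz_n$:

$$\min_w\ \langle1_Zy\rangle\quad\text{s.t.}\quad\hat a^Tw=1,\quad\langle y\rangle\le B,\quad-\beta\le y[n]\le B\quad(n\in\Omega_0). \tag{14}$$

Every feasible $w$ has $1\le\|w\|\le2B$, because $\|w\|^2=\langle y^2\rangle\le B(B+2\beta P)$.

Let $\mu_t=2^{-t}\mu_0$. For $t=0,1,\dots$, solve (14) with $Z=Z^{(t)}$, call the solution $w^{(t)}$, and set

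$$Z^{(t+1)}=\{n\in Z^{(t)}:(w^{(t)})^Tz_n\le\mu_t^{7/8}\}. \tag{15}$$

**Lemma 8.** *There is $t_*=O(\log P)$, determined by $P$, $d$ and $\varepsilon$, such that (11) implies*

$$w^{(t_*)}=w_j/(\hat a^Tw_j)+O(\mathrm{poly}\cdot\nu).$$

The proof, in Appendix I, is where non-negativity matters. By (6), an output that never goes negative falls below a level $\tau$ on only about a fraction $\tau^2$ of the samples where its source is strong. A first-order bound such as (5) would not make (15) contract.

### C. Validating a Candidate

Most draws of $\Gamma$ may fail, so candidates must be tested. For a feasible point $w$ of (14), put $\hat w=w/\|w\|$ and $\hat Z=\{n:|\hat w^Tz_n|\le\beta_1\}$. We *accept* $w$ if the second smallest eigenvalue of $\langle1_{\hat Z}zz^T\rangle$ is at least $\kappa$.

**Lemma 9.** *There are thresholds $\beta_1=\mathrm{poly}\cdot\nu$ and $\kappa=1/\mathrm{poly}$ with the following properties. If (11) holds, then $w^{(t_*)}$ is accepted. For any unit $\hat a\in U_2$, every accepted $\hat w$ satisfies (8) for some $j\in\mathcal R_5$, with an error bound that does not depend on $F$.*

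The proof is in Appendix J. Table I lists the complete method.

**TABLE I. The separation method.**

| Step | Operation |
|---|---|
| Given | The record $x$ and the parameters $P,\theta,\nu$. |
| 1 | Form the whitened windows $z_n$. Start with no filters. |
| 2 | Compute $U_2$ and $U_4$ from the stored filters, and solve (9). |
| 3 | Draw $\hat a$ as in Lemma 6. Solve (12) to obtain $Z^{(0)}$. |
| 4 | Run (14) and (15) for $t=0,\dots,t_*$. |
| 5 | If (12) or (14) is infeasible, or $w^{(t_*)}$ is rejected, return to Step 3. Give up after $\mathrm{poly}$ trials. |
| 6 | Store $\hat w$. Return to Step 2 unless $N$ filters are stored. |

**Theorem 2. (Separation from one record)** *For every $d\ge1$ and $\varepsilon\in(0,1/4]$ there is a constant $C$ such that the following holds. Assume (A1)–(A4), with $P\ge C$, $L\ge P^C$ and $0<\nu\le P^{-2C}$. The method in Table I runs in time polynomial in $L$ and $\log(1/\nu)$. With probability at least $1-e^{-P}$ over the gains and its own random draws, it returns $N$ filters whose outputs satisfy*

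$$\big|y_i[n]-\lambda_i\,s_{\pi(i)}[n+p_i]\big|\le P^C\nu\qquad\text{for all }n\in\Omega_0 .$$

*Here $\pi$ is a permutation, $|p_i|\le5P$ and $1/2\le\lambda_i\le2/\varepsilon^2$.*

*Proof:* Work on $\mathcal E$ and use induction on the number of stored filters. By Lemma 9, an accepted filter extracts a new source and satisfies (8). Its error bound does not depend on $F$, so errors do not accumulate. By Lemmas 6–9, each trial is accepted with probability at least $1/\mathrm{poly}$. A polynomial number of trials therefore fails with probability at most $e^{-2P}$. The total failure probability is at most $e^{-P}/2+Ne^{-2P}\le e^{-P}$. The output bound follows from (8) and Lemma 3.

There are polynomially many convex programs, each of polynomial size and with polynomially bounded variables. The ellipsoid method [18] solves them to within $\nu/L$ in the constraints and objective, in the stated time. Errors of that size are absorbed by $\beta$ and the negligible terms. ∎

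For finite filters, (A4) follows from a condition on the frequency response $\hat H$.

**Corollary 1.** *Let $K\ge\max(2,N,1/\theta)$ be an integer, and let $0<\alpha\le1/2$. Suppose that $e=0$, that $H$ vanishes for $|p|>K$, that $\|H\|_1\le K$, and that $\sigma_{\min}(\hat H(\omega))\ge1/K$ at all frequencies. There is a $P$, polynomial in $K$ and $\log(1/\alpha)$, such that (A1)–(A3) and $L\ge P^C$ imply the conclusion of Theorem 2 with error at most $\alpha$.*

*Proof:* Take $\hat G=K^{-2}\sum_{t<R}(I-\hat H^*\hat H/K^2)^t\hat H^*$. Then $\|\hat G\|\le K$, and both $I-\hat G\hat H$ and $I-\hat H\hat G$ have norm at most $e^{-R/K^4}$. These three filters have at most $(5RK)^d$ taps each. Hence (A4) holds with $P=K^3(5RK)^d$ and $\nu=Pe^{-R/K^4}$. Choose $R=\lceil cK^5\log(1/\alpha)\rceil$ with $c=c(d,\varepsilon)$ large. Then $P\ge C$ and $\nu\le\alpha P^{-2C}$. ∎

## VI. CONCLUSION

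Under pairwise dominance, few faint samples and a fixed amount of independent amplitude perturbation, an invertible square convolutive mixture of non-negative sources can be separated from one record in polynomial time. No copy of a source needs to appear alone, and the envelopes need no statistical model. In particular, under these assumptions the ghosting problem of [1] needs only one observed image.

The exponent $C$ given by our proof is large and grows as $\varepsilon$ decreases, and we report no experiments. Images whose zeros form a few large regions satisfy (A2) only with a small $\varepsilon$. Channels with spectral nulls, signed sources and noise of constant size are not covered.

## APPENDIX

### A. Proof of Lemma 1

Let $f_l$ be the density of $\xi_l$, and put $\rho_l=(f_l'/f_l)(\xi_l)$. The $\rho_l$ are independent, with mean zero and variance at most $1/\varepsilon$. For Lipschitz $g$, integration by parts gives $\sigma^2\,\mathbb Eg'(X)=-\mathbb E[g(X)\sum_lt_l\rho_l]$. Hence

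$$|\mathbb Eg'(X)|\le\frac{(\mathbb Eg(X)^2)^{1/2}}{\sigma\sqrt\varepsilon}.$$

The choice $g(x)=x-\mathbb EX$ gives the variance bound. The choice $g(x)=\min\{\tau,(b+\tau-x)_+\}$ gives

$$\Pr(b\le X\le b+\tau)\le\frac\tau{\sigma\sqrt\varepsilon}\Pr(X\le b+\tau)^{1/2},$$

which implies (5). The right side is at most $\tau^2/(2\varepsilon\sigma^2)+\Pr(X\le b+\tau)/2$. Rearranging gives (6).

### B. Proof of Lemma 2

Split $\Omega_0$ into residue classes modulo $14P+1$ in each coordinate. Within a class, the patches involve disjoint sets of gains and are independent. Fix a class and a weight.

For each monomial, Hoeffding's inequality bounds the centered sum by $O(\sqrt{LP})$, except with probability $e^{-2P}$. For half-spaces, the Vapnik–Chervonenkis inequality bounds the supremum of the centered sums by $O(\sqrt{L(|\mathcal J_7|\log L+P)})$, with the same exceptional probability. Its proof by symmetrization, Sauer's lemma and bounded differences [19, Chs. 2–4] applies to independent, non-identical terms with fixed weights in $[0,1]$.

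There are $\mathrm{poly}$ classes, weights and monomials. Take a union bound, add the classes, and divide by $\theta L\ge L/P$.

### C. Proof of Lemma 3

Let $h_j=(H_i[q-p])_{|q|\le6P}$ for $j=(i,p)$. Then $\mathbf x_n$ differs from $\sum_js_j[n]h_j$ by at most $\nu$ in each entry. Lemma 1 gives $\mathbb E(v^T\mathbf x_n)^2\ge\varepsilon\sum_lu_l[n]^2(v^Th_l)^2$. By (4) and Lemma 2,

$$\Sigma\succeq\varepsilon^4\sum_lh_lh_l^T-\mathrm{negl}\cdot I,\qquad\langle1_{Z_j}\mathbf x\mathbf x^T\rangle\succeq\varepsilon^4\sum_{l\ne j}h_lh_l^T-\mathrm{negl}\cdot I.$$

The array $(v^Th_l)_l$ is the composition of the filter $v$ with $H$. Composing it further with $G$ returns $v$ up to an error of norm $\nu\|v\|$. Since $\|G\|_1\le P$, we get $\sum_lh_lh_l^T\succeq I/(4P^2)$. Hence

$$\mathrm{poly}\cdot I\succeq\Sigma\succeq\frac{\varepsilon^4}2\sum_lh_lh_l^T\succeq I/\mathrm{poly}.$$

Whitening now gives (a), (c) and (d).

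For (b), note that $w_j^Tz_n=(G*x)_i[n+p]$ and that $w_j^Ta_l$ is an entry of $G*H$. So (A4) gives the first two claims. Then $\|w_j\|^2=\langle s_j^2\rangle+\mathrm{negl}\le1+\mathrm{negl}$, and $\|a_j\|\ge(1-\nu)/\|w_j\|$.

### D. Proof of Lemma 4

Put $\zeta_j=2\xi_j+\xi_j^2\rho_j$, with $\rho_j$ as in Appendix A. Integration by parts gives $\mathbb E[\xi_j^2\partial_{\xi_j}g]=-\mathbb E[\zeta_jg]$. In particular $\mathbb E\zeta_j=0$, and $\mathbb E\zeta_j^2\le(2+\varepsilon^{-1/2})^2\le4/\varepsilon$.

Under $\mathbb E$ we have $z=\sum_ju_j\xi_ja_j$, so $s_j^2a_j^TJ_\Phi a_j=u_j\xi_j^2\partial_{\xi_j}(a_j^T\Phi)$. Therefore

$$\mathbb E\sum_{j\in\mathcal I}\langle s_j^2a_j^TJ_\Phi a_j\rangle=-\mathbb E\langle S^T\Phi\rangle,\qquad S=\sum_{j\in\mathcal I}u_j\zeta_ja_j .$$

At each $n$ the $\zeta_j[n]$ are independent. By (4) and Lemma 3(c),

$$\mathbb E\langle SS^T\rangle\preceq(4/\varepsilon)\sum_ja_ja_j^T\preceq B^4I.$$

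Expand $S^T\Phi$ in an eigenbasis of $\mathbb E\langle\Phi\Phi^T\rangle$ and apply Cauchy–Schwarz to each coordinate. This gives

$$|\mathbb E\langle S^T\Phi\rangle|\le B^2\operatorname{tr}\big((\mathbb E\langle\Phi\Phi^T\rangle)^{1/2}\big).$$

Up to negligible noise terms, $s_j^2J_\Phi$ and $\Phi\Phi^T$ are polynomials in the patch, of degree at most $8k+2$ and with coefficients bounded by $\mathrm{poly}$. Lemma 2 therefore removes both expectations at negligible cost, uniformly in $\Phi$. For the square root we use $|\operatorname{tr}A^{1/2}-\operatorname{tr}A'^{1/2}|\le D\|A-A'\|^{1/2}$, which follows from Weyl's inequality.

### E. Proof of Lemma 5

Let $l\in\mathcal R_{t-1}$. The signal of $a_l$ is a shifted column of $H$, so $a_l\in V_t$. Up to $O(\mathrm{poly}\cdot\nu)$, each stored filter is a scaled and shifted row of $G$ that belongs to a different source. So (A4) gives $\|\mathcal G_ta_l\|\le\mathrm{poly}\cdot\nu$. Part (a) follows from $\operatorname{dist}(a_l,U_t)\le\|\mathcal G_ta_l\|/\sqrt\nu$.

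Let $g$ be the signal of a unit vector $v\in U_t$. Then $G*g$ vanishes for $|p|>(t+1)P$, and its other entries are the numbers $w_j^Tv$ with $j\in\mathcal J_{t+1}$. Since $H*G*g=g+\mathrm{negl}$,

$$v=\sum_{j\in\mathcal J_{t+1}}(w_j^Tv)a_j+\mathrm{negl}.$$

By (8) and $\|\mathcal G_tv\|\le\sqrt\nu$, all entries of $G*g$ that belong to sources in $F$ are negligible. This proves (b).

### F. Proof of Proposition 1

For $l\in\mathcal R_1$, let $b_l=\bar a_l+\mathrm{negl}$ be the normalized projection of $a_l$ onto $U_2$. Take

$$Q=\sum_{l\in\mathcal R_1}b_l^{\otimes4},\qquad\Phi(z)=B^4\sum_{j\in\mathcal R_5}\psi(w_j^Tz)w_j .$$

By (7) and the triangle inequality, $\|\Phi\|_*\le5^dB^4\delta r$. Clearly $\operatorname{tr}T=r$ and $Q[M]\ge0$.

By Lemma 3, the Gram matrix $W$ of the $b_l$ has norm at most $B^2$. The Gram matrix of the $b_l^{\otimes3}$ is the entrywise cube of $W$. Its norm is at most $\|W\|$, because $W$ is positive semidefinite with unit diagonal. Hence $\|Q^\flat\|\le B^2$.

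Let $M$ have range in $U_4$ and $\|M\|_F=1$. Expand $Ma_l$ by Lemma 5(b), drop the term along $a_l$, and apply Lemma 3(b) and (c). This gives

$$\operatorname{tr}(MTM^T)-Q[M]=\sum_{l\in\mathcal R_1}\operatorname{dist}(Mb_l,\mathbb Rb_l)^2\le B^2E+\mathrm{negl},$$

where $E=\sum_{l\in\mathcal R_1}\sum_{j\in\mathcal R_5\setminus\{l\}}(w_j^TMa_l)^2$. On the other hand, (7) and Lemma 3(d) give

$$\langle(Mz)^TJ_\Phi Mz\rangle\ge\frac{B^4}2\sum_{j\in\mathcal R_5}\langle1_{Z_j}(w_j^TMz)^2\rangle\ge\frac{B^4\varepsilon^4}2E-\mathrm{negl}.$$

Since $B^4\varepsilon^4/2=2B^2$ and $\mathrm{negl}\le\delta$, the last constraint of (9) holds.

### G. Proof of Lemma 6

Take $j$ from Theorem 1. Write $\Gamma=\gamma w_jw_j^T/\|w_j\|^2+\Gamma'$, where $\gamma$ is standard normal and independent of $\Gamma'$. Then

$$Y_\Gamma=\gamma Y_j/\|w_j\|^2+Y_{\Gamma'},\qquad\mathbb EY_{\Gamma'}^2\preceq\mathbb EY_\Gamma^2=Q^\flat(Q^\flat)^T\preceq B^4I .$$

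A centered, jointly Gaussian, symmetric $D\times D$ matrix $Y$ satisfies $\mathbb E\|Y\|\le(2\|\mathbb EY^2\|\log2D)^{1/2}$ [20, Thm. 4.1.1]. So $\|Y_{\Gamma'}\|\le3B^2\sqrt{\log2D}$ with probability at least $1/2$. Independently, $\gamma\ge96B^2\sqrt{\log2D}/(c_0\eta)$ with probability at least $1/\mathrm{poly}$.

Suppose both events occur, and put $\ell=\gamma\operatorname{tr}Y_j/\|w_j\|^2\ge\gamma c_0/2$. Then $Y_\Gamma=\ell(\bar a_j\bar a_j^T+E)$ with $\|E\|\le\eta/8$. The top eigenvalue is at least $\ell(1-\eta/8)>0$, so its eigenvector lies in the range of $Y_\Gamma$, which is contained in $U_2$. By the eigenvalue equation, the component of this eigenvector orthogonal to $\bar a_j$ has norm at most $\eta/4$. One of its two signs therefore satisfies (11).

### H. Proof of Lemma 7

By Lemma 3 and (11), $\hat a^Tw_j\ge\sqrt2/B-\eta-\mathrm{negl}$. Define

$$\lambda=1/(\hat a^Tw_j)\in(0,\,0.9B],\qquad w^\star=\lambda w_j, \tag{16}$$

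so that $\|w^\star\|\le B$. The field $\lambda^2\psi(w_j^Tz)w_j$ has Jacobian $\varphi(w_j^Tz)w^\star w^{\star T}$. By (7), it is feasible for (12), with value at least $\langle1_{Z_j}\rangle-\mathrm{negl}$.

Any feasible field has $0\le f\le2\bar a_j^TJ_\Phi\bar a_j+2B^2\eta^2$. Lemma 4 with $\mathcal I=\{j\}$ then gives

$$\langle s_j^2f\rangle\le3B^4\delta+2B^2\eta^2=:\vartheta^3 .$$

Treat the samples with $0<u_j\le\vartheta$ by (4), and use $s_j\ge\vartheta/2$ on those with $u_j>\vartheta$. This gives

$$\langle f\,1\{u_j>0\}\rangle\le\vartheta/\varepsilon+4\vartheta\le2\vartheta/\varepsilon .$$

At an optimum it follows that $\langle(1-f)1_{Z_j}\rangle\le2\vartheta/\varepsilon+\mathrm{negl}$. Since $0\le f\le1$, Markov's inequality and (2) give $\langle1_{Z^{(0)}\triangle Z_j}\rangle\le9\vartheta/\varepsilon\le\mu_0$.

### I. Proof of Lemma 8

Since $j\in\mathcal J_3$, the filter $w^\star$ of (16) has no taps beyond $4P$. By (13), it is feasible for (14).

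*Step 1: small outputs are rare where the source is present.* Let $w$ be feasible. Put $c_l=w^Ta_l$ and $X[n]=\sum_lc_ls_l[n]$. Then $c_j\ge\|a_j\|(1-2B\eta)\ge1/2$ and $|y-X|\le\beta$. No sample has $X\le-3\beta$, so Lemma 2 gives $\mathbb E\langle u_j1\{X\le-3\beta\}\rangle=\mathrm{negl}$.

Let $1/\mathrm{poly}\le\tau\le1$. Where $u_j[n]>0$, apply (6) with $\sigma\ge u_j[n]/2$ and interval length $\tau+4\beta\le2\tau$:

$$\Pr(X[n]\le\tau+\beta)\le2\Pr(X[n]\le-3\beta)+\min\Big\{1,\frac{16\tau^2}{\varepsilon u_j[n]^2}\Big\}.$$

Multiply by $u_j[n]$ and apply $\langle\cdot\rangle$. Splitting at $u_j=\tau^{2/3}$ and using (4), the last term contributes at most $17\tau^{4/3}/\varepsilon$. Since $s_j\le u_j$, a second use of Lemma 2 gives

$$\langle s_j1\{y\le\tau\}\rangle\le18\tau^{4/3}/\varepsilon. \tag{17}$$

*Step 2: contraction.* We claim that $\langle s_j1_{Z^{(t)}}\rangle\le\mu_t$ for all $t\le t_*$. Lemma 7 covers $t=0$. By (15) and (17),

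$$\langle s_j1_{Z^{(t+1)}}\rangle\le18\mu_t^{7/6}/\varepsilon\le\mu_t/2,$$

which proves the claim.

Comparison with $w^\star$ shows that the optimal output at step $t$ has $\langle1_{Z^{(t)}}y_+\rangle\le\lambda\mu_t+2\beta P\le B\mu_t$. By Markov's inequality, (15) removes a set of normalized size at most $B\mu_t^{1/8}$. For $Z=Z^{(t_*)}$ we obtain

$$\langle1_{Z_j\setminus Z}\rangle\le\mu_0+B\sum_t\mu_t^{1/8}\le14B\mu_0^{1/8}=\frac1{4B^2}. \tag{18}$$

Splitting at $u_j=\sqrt{\mu_{t_*}}$ and using the claim and (4), we also obtain

$$\langle1_{Z\setminus Z_j}\rangle\le(2+1/\varepsilon)\sqrt{\mu_{t_*}}. \tag{19}$$

*Step 3: the retained zeros detect all other copies.* Let $b=(b_l)_{l\ne j}$ be a unit vector. Put $X_b=\sum_{l\ne j}b_ls_l$ and $\sigma_n^2=\sum_{l\ne j}b_l^2u_l[n]^2\le1$. By (5), $|X_b[n]|\ge\sqrt\varepsilon\,\sigma_n/4$ with probability at least $1/2$. Hence $\mathbb E\min(|X_b[n]|,1)\ge\sqrt\varepsilon\,\sigma_n^2/8$, and (4) gives

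$$\mathbb E\langle1_{Z_j}\min(|X_b|,1)\rangle\ge\varepsilon^{7/2}/8\ge B^{-2}.$$

Lemma 2 removes the expectation, because $\min(|X|,1)=\int_0^1(1\{X>t\}+1\{X<-t\})\,dt$. By (18) and homogeneity, every $b$ satisfies

$$\langle1_{Z\cap Z_j}|X_b|\rangle\ge\|b\|/(2B^2). \tag{20}$$

*Step 4: the last LP.* Put $v=w^{(t_*)}-w^\star$, $c=v^Ta_j$, and $b_l=v^Ta_l$ for $l\ne j$. By (13), the output of $v-cw_j$ is $X_b+O(\beta)$. Hence $\|v-cw_j\|\le\mathrm{poly}\cdot(\|b\|+\beta)$. Since $\hat a^Tv=0$, we have $|c|\le\lambda\|v-cw_j\|$. So $\|v\|$ and all the numbers $|v^Tz_n|$ are at most $\mathrm{poly}\cdot(\|b\|+\beta)$.

On $Z_j$, feasibility gives $v^Tz\ge-2\beta$, and therefore $v^Tz\ge|v^Tz|-4\beta\ge|X_b|-5\beta$. Optimality, (19) and (20) now give

$$0\ge\langle1_Zv^Tz\rangle\ge\frac{\|b\|}{2B^2}-5\beta P-\mathrm{poly}\cdot\sqrt{\mu_{t_*}}\,(\|b\|+\beta).$$

The factor $\mathrm{poly}$ here does not depend on $t_*$. Choose $t_*=O(\log P)$ so that $\mathrm{poly}\cdot\sqrt{\mu_{t_*}}\le1/(4B^2)$. Then $\|b\|$, and hence $\|v\|$, is at most $\mathrm{poly}\cdot\nu$.

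### J. Proof of Lemma 9

By Lemma 3(c) and (d), the matrix $\langle1_{Z_j}zz^T\rangle$ dominates $I/\mathrm{poly}$ minus a matrix of rank one. Its second smallest eigenvalue is therefore at least some $\kappa=1/\mathrm{poly}$. By Lemma 8, we can choose $\beta_1=\mathrm{poly}\cdot\nu\ge\beta$ so that (11) implies $\hat Z\supseteq Z_j$. This proves acceptance.

Conversely, let $\hat w$ be accepted and put $c_l=\hat w^Ta_l$. The filter has no taps beyond $4P$, so $c_l=0$ outside $\mathcal J_5$. Set

$$\beta_2=\frac{32B^2\beta_1}{\kappa\sqrt\varepsilon}=\mathrm{poly}\cdot\nu .$$

On $\hat Z$ we have $|\sum_lc_ls_l|\le2\beta_1$. If $|c_l|\ge\beta_2$, apply (5) with $\sigma\ge\beta_2u_l[n]$. With (4) and Lemma 2, this gives

$$\langle1_{\hat Z}s_l^2\rangle\le\langle1_{\hat Z}u_l\rangle\le\frac{4\beta_1}{\beta_2\sqrt\varepsilon}+\mathrm{negl}=\frac\kappa{8B^2}+\mathrm{negl}.$$

Suppose that two indices $l\ne l'$ have coefficients this large. By Lemma 3(b) and (c), $w_l$ and $w_{l'}$ span a plane, and each unit vector $v=\alpha w_l+\alpha'w_{l'}$ in it has $\alpha^2+\alpha'^2\le B^2$. Cauchy–Schwarz gives $\langle1_{\hat Z}(v^Tz)^2\rangle\le\kappa/4+\mathrm{negl}<\kappa$. By the Courant–Fischer theorem, this contradicts acceptance.

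Thus all coefficients except one, say $c_j$, are smaller than $\beta_2$ in absolute value. The output of $\hat w$ is then $c_js_j+O(\mathrm{poly}\cdot\nu)$, and so $\hat w=c_jw_j+O(\mathrm{poly}\cdot\nu)$. This bound does not involve $F$. Since $\|\hat w\|=1$, Lemma 3 gives $1/2\le|c_j|\le B$. The sign of $c_j$ is positive, because the output is at least $-\beta$ and $s_j\ge\varepsilon/2$ somewhere.

Finally, $\hat a^T\hat w\ge1/(2B)$, so $\hat a^Tw_j\ge1/(2B^2)-\mathrm{negl}$. Lemma 5(b) then forces $j\in\mathcal R_5$.
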